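# An Algorithm with Guaranteed Convergence for Finding a Zero of a Function, and the Cost of Not Knowing Where the Function Is Smooth

Claude

*Autonomous unpublished manuscript*

An algorithm is described which, in exact arithmetic, encloses a zero of any continuous function that changes sign, using at most one evaluation more than bisection. Suppose that the zeros are simple and that $f$ has an expansion of order $s>1$, with normalized coefficients, within an unknown distance $2^{-k}$ of each of them. Then a tolerance $2^{-t}$, $t\ge k+1$, is reached in $k+m(k)+\log_p(t/(k+1))+O(1)$ evaluations. Here $p=p(s)$ is the order of inverse interpolation, and $m$ is any prescribed sequence with $\sum 2^{-m(k)}<\infty$. For nondecreasing $m$ with $1\le m(k)=O(k+1)$, convergence of this series is also necessary, for every deterministic method. If the coefficients may grow with $k$ as well, our upper and lower bounds differ by $O(\log\log k)$.

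Key Words and Phrases: zero finding, bisection, inverse interpolation, weighted median, Kraft inequality

## 1. INTRODUCTION

Bus and Dekker [5], improving on the worst case of Brent's algorithm [3], gave two algorithms for enclosing a zero of a continuous function. Where bisection needs about $t$ evaluations, their algorithm M needs at most $4t$ and their algorithm R at most $5t$. At a simple zero of a $C^4$ or $C^5$ function, respectively, the orders of convergence are 1.618 and 1.839.

Alefeld, Potra, and Shi [1] obtained efficiency index 1.6686 for the lengths of the enclosing intervals. The ITP method of Oliveira and Takahashi [10] keeps the worst case of bisection and, under conditions on the start, has order up to 1.618. Brent, Winograd, and Wolfe [4] showed that order 2 cannot be exceeded with function values. Novak, Ritter, and Woźniakowski [9] studied the average cost of a simplified Bus–Dekker method. For monotone concave functions with derivative information, Wang, Chen, and Xia [12] determined the minimax cost up to a constant, which may depend on the size of the region of smoothness.

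An order of convergence does not tell when the fast convergence begins. If $f$ is well behaved only within distance $2^{-k}$ of its zero, the guarantees of [5] allow $4k$ or $5k$ evaluations before this region is reached. We replace the asymptotic statement by a bound with explicit dependence on $k$, and we determine the cost of not knowing $k$.

Section 2 fixes the problem and the classes of functions, and gives an error estimate for inverse interpolation.

Section 3 introduces algorithm W, which needs at most one evaluation more than bisection. With one fixed choice of parameters its order at simple zeros is at least 1.928 for $C^4$ functions, 1.966 for $C^5$ functions, and 2 for $C^\infty$ functions (the first two figures are rounded). For rational $s>1$, it needs

$$k+\log_2k+\log_{p(s)}\frac{t-l}{k-l+1}+O(\log\log k)$$

evaluations when $t\ge k+1$, $k$ is large, and the zeros are simple with an expansion of order $s$, of radius $2^{-k}$ and on the scale $2^{-l}$. It is not told $s$, $k$, or $l$.

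Section 4 shows that the term $\log_2k$ cannot be avoided by any deterministic method, even one without a worst-case guarantee. Unless $l$ is close to $k$, the attainable bounds are characterized up to an additive constant. Sections 5 and 6 contain a comparison and conclusions.

Several ingredients are borrowed. Inverse interpolation and its orders are classical [11]. Keeping the enclosing interval within a fixed factor of that of bisection is the principle of [10]. Searching at the median of a weight distribution goes back to Horstein [6] and Mehlhorn [8], and our accounting with weights resembles that of Littlestone and Warmuth [7]. A Kraft inequality also governs the unbounded search of Bentley and Yao [2]. Perturbations that preserve earlier function values are used for lower bounds in [4, 12].

## 2. THE PROBLEM

### 2.1 Data

We are given a continuous function $f$ on $[0,1]$, its values at the endpoints, with $f(0)f(1)<0$, and a tolerance $\tau=2^{-t}$, $t\ge1$. Other intervals are reduced to $[0,1]$ by an affine change of variable. A tolerance function $\delta(x)\ge\tau$, as in [5], can only permit earlier termination. Arithmetic is exact.

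### 2.2 Results

A *method* is a deterministic rule, which may depend on $t$, for evaluating $f$ successively at points of $[0,1]$. For all data it must deliver an interval of length at most $2\tau$ containing a zero. We write $N(f)$ for the number of evaluations besides $f(0)$ and $f(1)$. Bisection needs $\lceil t\rceil-1$ in the worst case. A *bracket* is an interval at whose endpoints $f$ has been found to have opposite signs.

### 2.3 Additional Definitions and Remarks

**2.3.1** For $s>1$ put $r=\lceil s\rceil-1$. Let $p=p(s)$ be the positive root of

$$p^{r+1}=p^r+\dots+p+(s-r). \tag{2.3.1}$$

Then $1<p<2$, and $p(s)\to2$ as $s\to\infty$.

**2.3.2** Let $0\le l\le k$ be integers. A zero $z$ is *of type* $(s,k,l)$ if there are $c\ne0$ and $c_2,\dots,c_r\in[-1,1]$ such that, with $H=2^l(x-z)$,

$$\left|2^lf(x)/c-H-c_2H^2-\dots-c_rH^r\right|\le|H|^s \tag{2.3.2}$$

for all $x\in[0,1]$ with $|x-z|\le2^{-k}$. The class $F(s,k,l)$ consists of those $f$ all of whose zeros are of this type. It increases with $k$ and with $l$.

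**2.3.3** Thus $k$ measures the radius in which the expansion is valid, and $l$ measures its nonlinearity. The case $l=0$ covers, for instance, a mildly curved function with a corner at distance $2^{-k}$ from the zero. By Taylor's theorem, a function in $C^{\lceil s\rceil}[0,1]$ with only simple zeros belongs to $F(s,k,k)$ for all large $k$.

### 2.4 Inverse Interpolation

Fix a triple $(s,k,l)$ and a bracket $[a,b]$. Put

$$\hat c=\frac{f(b)-f(a)}{b-a},\qquad Y(x)=2^lf(x)/\hat c. \tag{2.4.1}$$

A *chain* is a list of points $z_1,\dots,z_j$, where $2\le j\le r+1$. Write $Y_i=Y(z_i)$. If the $Y_i$ are distinct, let $\xi$ be the value at $0$ of the polynomial of degree less than $j$ through the pairs $(Y_i,z_i)$. With $\sigma=\min(s,j)$, define

$$T=|Y_1|\cdots|Y_{j-1}|\,|Y_j|^{\sigma-j+1},\qquad U=[\xi-K2^{-l}T,\ \xi+K2^{-l}T], \tag{2.4.2}$$

where $K$ is the constant of the next lemma. The chain is *graded* if $0<|Y_1|\le\dots\le|Y_j|$ and $|Y_i-Y_{i'}|\ge\frac12|Y_{i'}|$ for $i<i'$.

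**2.4.1 LEMMA.** *There are constants $K,\Gamma\ge1$ and an integer $k_0\ge1$, depending only on $s$, with the following properties. Let $[a,b]$ contain a zero $z$ of type $(s,k,l)$, and let $b-a\le2^{1-k-k_0}$.*

(a) *The point $z$ is the only zero in $[a,b]$. On $[a,b]$ we have $\frac13|H|\le|Y|\le3|H|$ and $\Gamma|Y|\le2^{-(k-l+1)}$.*

(b) *For a graded chain in $[a,b]$, the interval $U$ contains $z$, contains no point of the chain, and has length at most $2^{-l}|Y_1|$.*

(c) *For such a chain, every $x\in U\cap[a,b]$ satisfies $|Y(x)|\le\frac12|Y_1|$ and $|Y(x)|\le\Gamma^{s-1}T$.*

PROOF. All implied constants depend only on $s$. Put $G=2^lf(x)/c$. By (2.3.2), for $k_0$ large enough we have $|G-H|\le\frac12|H|$ on $[a,b]$. So $z$ is the only zero there. The ratio $\hat c/c$ is a weighted mean of the values of $G/H$ at $a$ and $b$, and therefore lies in $[\frac12,\frac32]$. This gives $\frac13|H|\le|Y|\le3|H|$.

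Let $Q(H)=H+c_2H^2+\dots+c_rH^r$, and let $P$ be the Taylor polynomial of degree $r$ of its local inverse. The coefficients of $P$ are $O(1)$, and

$$P(Q(H))-H=O(|H|^{r+1}),\qquad P(G)-P(Q(H))=O(|H|^s).$$

Substitute $G=(\hat c/c)Y$ and omit the terms of degree at least $j$. We obtain

$$H=P_j(Y)+O(|Y|^\sigma),\qquad \deg P_j<j,\quad P_j(0)=0.$$

Interpolation reproduces $P_j$. For a graded chain, the $i$th Lagrange weight at $0$ satisfies

$$\prod_{i'\ne i}\frac{|Y_{i'}|}{|Y_{i'}-Y_i|}\le2^{j-1}\prod_{i'<i}\frac{|Y_{i'}|}{|Y_i|}.$$

Hence $2^l|\xi-z|=O(\sum_i T_i)$, where $T_i=|Y_1|\cdots|Y_{i-1}||Y_i|^{\sigma-i+1}$. For $i<j$ we have $T_{i+1}/T_i=|Y_{i+1}/Y_i|^{\sigma-i}\ge1$, and $T_j=T$. So there is a $K\ge1$, unaffected by increasing $k_0$, such that $2^l|\xi-z|\le KT$. Thus $z\in U$.

Put $\eta=\min(s,2)-1$ and $\Gamma=(24K)^{1/\eta}$. Increase $k_0$ so that $k_0\ge4+\log_2\Gamma$. Since $|Y|\le3\cdot2^{l+1-k-k_0}$, this completes (a). It also gives

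$$T\le|Y_1||Y_2|^\eta\le|Y_1|/(24K).$$

Every $x\in U$ therefore has $|H|\le2KT\le|Y_1|/12$, whereas every point of the chain has $|H|\ge|Y_1|/3$. This proves (b). Finally, $|Y(x)|\le6KT$ on $U\cap[a,b]$, and $6K\le\Gamma^{s-1}$. This proves (c). □

## 3. ALGORITHM W

### 3.1 Definition

The parameters are a number $\gamma\in(0,1]$ and a list of triples $(s,k,l)$, finitely many for each $k$. Each triple has a *price* $m\ge0$, and we require

$$\sum 2^{-m}\le\gamma, \tag{3.1.1}$$

the sum being taken over the list. A triple represents a guess about the type of the zero. While *active*, it carries a mass $q$, a chain, and a closed interval $[u,v]$.

**W1** (initialization). Set $n=0$ and $[a,b]=[0,1]$. No triple is active.

**W2** (iteration step). As long as $b-a>2\tau$, perform (a)–(e) and then increase $n$ by one.

(a) Activate each triple for which $k+k_0(s)=n$. Its mass is $q=2^{-m-n}$. Its function $Y$ is defined by (2.4.1) with the present bracket and is kept thereafter. Its chain consists of $a$ and $b$, in order of increasing $|f|$. Its interval is the corresponding $U$.

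(b) Remove permanently each active triple whose interval is undefined, empty, or not contained in the open interval $(a,b)$.

(c) Let $\nu$ be Lebesgue measure on $(a,b)$ plus, for each active triple, point masses $q/2$ at $u$ and at $v$. Let $S$ be the total mass of $\nu$. Choose $x=x_{n+1}\in(a,b)$ such that

$$\nu((a,x))\le S/2,\qquad\nu((x,b))\le S/2. \tag{3.1.2}$$

(d) Evaluate $f(x)$. If it is zero, deliver $x$. Otherwise replace $[a,b]$ by whichever of $[a,x]$ and $[x,b]$ is a bracket.

(e) For each active triple, replace $q$ by the sum of those of its two point masses that lie in the new open bracket. If $x\notin[u,v]$, change nothing else. If $x\in[u,v]$, the step is called a *hit* for this triple, and there are two cases.

- If $v-u>2\tau$, put $x$ at the front of the chain, retain the first $r+1$ points at most, and intersect $[u,v]$ with the interval $U$ of the new chain.
- If $v-u\le2\tau$, replace $[u,v]$ by its endpoint in the new open bracket, or by the empty set if there is none. The triple is now called *closing*.

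**W3** (termination). When $b-a\le2\tau$, deliver $[a,b]$.

### 3.2 Additional Definitions and Remarks

**3.2.1** Only finitely many triples are active at any time, and their point masses lie strictly inside the bracket. So the point $x$ in (3.1.2) exists and can be found by sorting. If no triple is active, it is the midpoint.

**3.2.2** The total mass is at least halved in each step, whereas a correct guess loses mass only at its own hits. Consequently, all but a bounded number of steps must be hits for a correct guess. The following proofs make this precise.

**3.2.3** As in [5], the order of convergence refers to the process with $\tau=0$. We say that its R-order is at least $p_0$ if it finds a zero exactly or if, for each $1<p'<p_0$, there is an $A>0$ with $|x_n-z|\le2^{-A(p')^n}$ for all large $n$.

### 3.3 Properties

**3.3.1 THEOREM.** *For all data as in Section 2.1, the bracket of algorithm W after $n$ evaluations has length at most $(1+\gamma)2^{-n}$. Hence*

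$$N(f)\le\lceil t-1+\log_2(1+\gamma)\rceil\le\lceil t\rceil.$$

PROOF. By (3.1.2), the length of the new bracket plus the sum of the new masses is at most $S/2$. Removing a triple only decreases this quantity. Activation adds $2^{-m}$ to $2^nS$, once for each triple. Initially $S=1$. By induction and (3.1.1),

$$S\le(1+\gamma)2^{-n} \tag{3.3.1}$$

in the step with counter $n$. The assertions follow. □

**3.3.2 THEOREM.** *Let $(s,k,l)$ be in the list, with price $m$. If $f\in F(s,k,l)$ and $t\ge k+1$, then algorithm W satisfies*

$$N(f)\le k+m+\log_p\frac{t-l}{k-l+1}+C(s), \tag{3.3.2}$$

*where $p=p(s)$ and $C(s)$ depends only on $s$. Its R-order on $f$ is at least $p$.*

PROOF. Put $n_0=k+k_0(s)$ and $A=k-l+1$. We may assume that the triple is activated. By Theorem 3.3.1, the bracket then has length at most $2^{1-n_0}$. It contains a zero $z$, so Lemma 2.4.1 applies. In what follows we consider only steps that do not terminate the algorithm.

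We first claim that, until the triple is closing, its chain is graded and

$$z\in[u,v]\subset(a,b). \tag{3.3.3}$$

The initial chain is graded because its two values have opposite signs. Its interval contains $z$ and neither endpoint of the bracket, so (3.3.3) holds initially. A step that is not a hit clearly preserves the claim. At a hit with $v-u>2\tau$, part (c) of the lemma shows that the new chain is graded. By part (b), the new interval contains $z$ and excludes $x$. It is also contained in the old interval, and hence in the new open bracket. This proves the claim.

By (3.3.3), a step that is not a hit preserves both point masses. At a hit, the mass at $u$ survives if $z<x$, and the mass at $v$ survives if $z>x$. So a hit halves $q$.

Now consider the hit that makes the triple closing. Suppose that $z>x$; the other case is symmetric. From then on $u\le a<z\le v$, where $[u,v]$ denotes the interval before this hit, and all the mass is at $v$. A later evaluation to the left of $z$ or to the right of $v$ preserves this mass. An evaluation in $[z,v]$ terminates the algorithm, since $v-u\le2\tau$. Thus a closing triple has no further hits and loses no further mass.

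It follows that the triple is never removed, and that after $h$ hits its mass is $2^{-m-n_0-h}$. Comparison with (3.3.1) shows that, if the step with counter $n\ge n_0$ is begun after $h$ hits, then

$$n\le n_0+m+h+1. \tag{3.3.4}$$

It remains to bound $h$. Let $\alpha_j=-\log_2(\Gamma|Y|)$ at the point added to the chain by the $j$th hit. Use $\alpha_0$ and $\alpha_{-1}$ for the first and second points of the initial chain. By part (a) of the lemma, all $\alpha_j\ge A$. For $j\ge r$, the chain before the $j$th hit has $r+1$ points, and the exponents in $T$ add up to $s$. Part (c) then gives

$$\alpha_j\ge\alpha_{j-1}+\dots+\alpha_{j-r}+(s-r)\alpha_{j-r-1}.$$

By (2.3.1) and induction,

$$\alpha_j\ge Ap^{\,j-r+1}. \tag{3.3.5}$$

By part (b), the interval after $j$ such hits has length at most $2^{-l-\alpha_j}$. This is at most $\tau$ for

$$j=j_*:=\left\lceil\log_p((t-l)/A)\right\rceil+r-1.$$

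The next hit makes the triple closing, if it is not closing already. Hence $h\le j_*+1$. Taking $n=N(f)-1$ in (3.3.4) gives (3.3.2).

If $\tau=0$ and no zero is found exactly, the triple never becomes closing. By (3.3.4), at most $m+1$ steps after activation fail to be hits. So for all large $n$ the point $x_n$ is the $j$th hit, with $n-j$ constant. Since $|x_n-z|\le3\cdot2^{-\alpha_j}$, formula (3.3.5) gives the R-order. □

One list serves all rational orders of smoothness and all scales.

**3.3.3 COROLLARY.** *For each $\gamma\in(0,1]$ there is a list with the following property. For every rational $s>1$, all $0\le l\le k$, all $t\ge k+1$, and all $f\in F(s,k,l)$,*

$$N(f)\le k+\log_2(k+2)+3\log_2\log_2(k+2)+\log_p\frac{t-l}{k-l+1}+\log_2\frac1\gamma+C'(s). \tag{3.3.6}$$

*The R-order on such $f$ is at least $p(s)$. On $C^\infty$ functions with only simple zeros it is at least 2.*

PROOF. Enumerate the rationals greater than 1 as $s_1,s_2,\dots$. List the triples $(s_i,k,l)$ for which $k\ge i$ and $k-l+1$ is a power of 2. Assign the price

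$$m=i+\log_2(k+2)+3\log_2\log_2(k+2)+\log_2(c_0/\gamma).$$

For given $i$ and $k$ there are at most $2\log_2(k+2)$ triples. So (3.1.1) holds for a suitable absolute constant $c_0$.

Let $s=s_i$ and $k\ge i$. Increase $l$ until $k-l+1$ is a power of 2. This enlarges the class and at most doubles $(t-l)/(k-l+1)$, so Theorem 3.3.2 gives (3.3.6). If $k<i$ and $t\ge i+1$, first replace $k$ by $i$, at a cost depending only on $s$. If $t<i+1$, use Theorem 3.3.1. The statements on the order follow from Theorem 3.3.2 and paragraphs 2.3.1 and 2.3.3. □

## 4. LOWER BOUNDS

### 4.1 Definitions and Remarks

In this section we fix an arbitrary method. It may evaluate outside its bracket, and it need not satisfy any worst-case bound.

A *position* is a record of the endpoint values and the first $n$ evaluations of the method, in which all values are nonzero and all points with negative values lie to the left of all points with positive values. Its *gap* is the open interval between these two sets of points. Every point of the gap is the only zero of some continuous function that agrees with the record. Hence the method cannot stop while the gap is longer than $2\tau$.

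### 4.2 Two Lemmas

The first lemma limits the speed of convergence once the smooth region has been reached.

**4.2.1 LEMMA.** *Let $f_0\in C^\infty[0,1]$ have a single zero $z_0$. Suppose that $f_0(x)=x-z_0$ on the interval $|x-z_0|\le2^{1-k}$, and that this interval lies in $[0,1]$. Let $0\le l\le k$, $t>l$, and $A\ge k-l+1$. Suppose that the method makes at least $n$ evaluations on $f_0$, the first $n$ of them at distance at least $2^{-l-A}$ from $z_0$. Then some $C^\infty$ function $f\in F(s,k,l)$ has*

$$N(f)\ge n+\log_p\frac{t-l}{A}-C_1,$$

*where $C_1$ depends only on $s$.*

PROOF. Use the variable $X=2^l(x-z_0)$ and multiply function values by $2^l$. Then $f_0$ becomes a function $g_0$ with $g_0(X)=X$ for $|X|\le2^{l+1-k}$. Call the endpoints and the first $n$ evaluation points *old*. Let $\|\psi\|$ be the maximum of the supremum norms of $\psi,\dots,\psi^{(r)}$ and the Hölder seminorm of $\psi^{(r)}$ with exponent $s-r$.

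Put $\omega=(1+p)/2$ and

$$\beta=\omega^{-1}+\dots+\omega^{-r}+(s-r)\omega^{-r-1}-1.$$

Since $1<\omega<p$, we have $\beta>0$. With $B=B_0A$, define

$$d_i=\exp\{-B(2p^{i+r}-\omega^{i+r})\},\qquad i\ge-r.$$

If $B_0=B_0(s)$ is large, then $d_{-r}\le2^{-A-1}$ and $d_{i+1}\le d_i/9$. By (2.3.1),

$$\frac{d_{i+1}}{d_i\cdots d_{i-r+1}\,d_{i-r}^{\,s-r}}=\exp(-B\beta\omega^{i+r+1}),\qquad i\ge0. \tag{4.2.1}$$

We construct functions $g_i$ with single zeros $\zeta_i$, where $\zeta_0=0$. On $g_i$, the method will evaluate at the old points and then at $X_1,\dots,X_i$. We maintain, for $1\le j\le i$,

$$|X_j-\zeta_j|\ge2d_j,\qquad|\zeta_j-\zeta_{j-1}|\le8d_j. \tag{4.2.2}$$

We also maintain that $g_i-g_0$ is supported in $|X|\le2^{-A}$ and has norm at most $\frac14$. Since $8\sum_{j'>j}d_{j'}\le d_j$, condition (4.2.2) implies $|X_j-\zeta_i|\ge d_j$ and $|\zeta_i|\le d_0$. In particular, all old points are at distance at least $d_{-r}$ from $\zeta_i$.

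Suppose that $g_i$ has been constructed and that

$$2Bp^{i+r}<(t-l)\ln2. \tag{4.2.3}$$

Then $d_i>2^l\tau$, so the method cannot stop. Let $X_{i+1}$ be its next point. If $|X_{i+1}-\zeta_i|\ge2d_{i+1}$, take $g_{i+1}=g_i$.

Otherwise put $D=d_{i-r}$. Fix a smooth function $\chi$, supported in $(-1,1)$, with $\chi(0)=1$. Define

$$\psi(X)=D^s\,\chi\!\left(\frac{X-\zeta_i}{D}\right)\prod_{j\in J}\frac{X-X_j}{D},$$

where $J$ consists of those $j\in\{1,\dots,i\}$ with $|X_j-\zeta_i|<D$. Every $j\in J$ exceeds $i-r$, so there are at most $r$ factors. The function $\psi$ vanishes at the old points and at $X_1,\dots,X_i$, and it is supported in $|X|\le2^{-A}$. By scaling, $\|\psi\|=O(1)$. Moreover,

$$|\psi(\zeta_i)|\ge d_i\cdots d_{i-r+1}\,d_{i-r}^{\,s-r}.$$

Set $g_{i+1}=g_i+6d_{i+1}\psi/\psi(\zeta_i)$. By (4.2.1), the norms of all these corrections add up to at most $\frac14$ if $B_0$ is large enough. So $\frac34\le g_{i+1}'\le\frac54$ for $|X|\le2^{l+1-k}$. The zero remains unique and moves by between $4d_{i+1}$ and $8d_{i+1}$. This gives (4.2.2) for $j=i+1$. The earlier values are unchanged, so the method still chooses the same points, including $X_{i+1}$.

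Let $i$ be the first index for which (4.2.3) fails. Then $i\ge\log_p((t-l)/A)-C_1$, and the method makes at least $n+i$ evaluations on $g_i$. The interval $|X-\zeta_i|\le2^{l-k}$ lies in the region where $g_0(X)=X$. Taylor's theorem and $\|g_i-g_0\|\le\frac14$ therefore give (2.3.2), with $c=g_i'(\zeta_i)$. □

For a position with gap $(a,b)$ of length $w$, put $z_0=a+w/3$. Choose a $C^\infty$ function $f_0$ that agrees with the record, equals $x-z_0$ for $|x-z_0|\le w/4$, and has no other zero. We call $f_0$ the *linear continuation* of the position.

The second lemma shows that a method which is fast on the linear continuation must risk falling behind bisection.

**4.2.2 LEMMA.** *Consider a position with $n$ evaluations and gap length $w$. Let $M\ge0$ be an integer with $w2^{-M}>6\tau$, and put $\epsilon=2^{-M}/12$. At least one of the following holds.*

(A) *For some $1\le i\le M$, the position extends to one with $n+i$ evaluations and gap length greater than $w2^{-i}(1+\epsilon i)$.*

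(B) *On the linear continuation the method makes at least $n+M$ evaluations, and the first $n+M$ are at distance at least $w2^{-M}/6$ from $z_0$.*

PROOF. Suppose that (A) fails. Rescale the gap to $(0,1)$, so that $z_0=\frac13$. Let $[a_i^*,b_i^*]$ be the dyadic interval of length $2^{-i}$ containing $\frac13$. Its endpoints are at distance at least $2^{-i}/3$ from $\frac13$. Put

$$e_i=\epsilon\sum_{j\le i}j2^{-j}<2\epsilon.$$

We prove, for $0\le i\le M$, that the method makes $i$ further evaluations on $f_0$, after which the gap $(a_i,b_i)$ satisfies

$$a_i\le a_i^*+e_i,\qquad b_i\ge b_i^*-e_i. \tag{4.2.4}$$

This implies (B), since $2^{-i}/3-2\epsilon\ge2^{-M}/6$.

The case $i=0$ is clear. Assume (4.2.4) for some $i<M$. Then

$$b_i-a_i\ge2^{-i}-4\epsilon\ge\tfrac53\,2^{-i-1}>2^{-i-1}(1+\epsilon(i+1)).$$

The hypothesis on $\tau$ shows that the method cannot stop. Its next point $x$ lies in the gap, for otherwise the gap would be unchanged and (A) would hold.

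Either sign of the value at $x$ yields a position. Since (A) fails, both $x-a_i$ and $b_i-x$ are at most $2^{-i-1}(1+\epsilon(i+1))$. By (4.2.4), the point $x$ is then within $e_{i+1}$ of the midpoint of $[a_i^*,b_i^*]$. That midpoint is at distance $2^{-i-1}/3>e_{i+1}$ from $z_0$. So $x$ and the midpoint lie on the same side of $z_0$, and (4.2.4) follows for $i+1$. □

### 4.3 Properties of Arbitrary Methods

**4.3.1 THEOREM.** *For each $s>1$ there is a constant $C_2$ with the following property. Let $1\le m(0)\le\dots\le m(k^*)$, let $0\le l(k)\le k$ be integers, and let $t\ge k^*+m(k^*)+C_2$. Suppose that a method satisfies*

$$N(f)\le k+m(k)+\log_p\frac{t-l(k)}{k-l(k)+m(k)} \tag{4.3.1}$$

*for every $k\le k^*$ and every $C^\infty$ function $f\in F(s,k,l(k))$. Then*

$$\sum_{k=0}^{k^*}2^{-m(k)}\le C_2.$$

PROOF. Choose $E=E(s)>0$ such that $E-4-\log_p(E+3)>C_1$, and take $C_2\ge E+1$. To a position with $n$ evaluations and gap length $w$ we associate

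$$V=2^nw,\qquad k=\lceil\log_2(1/w)\rceil+3.$$

Then $2^{3-k}\le w<2^{4-k}$. We start from the position $f(0)=-1$, $f(1)=1$, for which $V=1$ and $k=3$.

Consider a position with $V\ge1$ and $k\le k^*$. Write $l=l(k)$, and put

$$M=\max\{0,\lceil m(k)-\log_2V+E\rceil\}.$$

Then $M\le m(k)+E+1$, so $w2^{-M}\ge8\tau$, and Lemma 4.2.2 applies. Also

$$n+M>k+m(k)+E-4.$$

Suppose that (B) holds. Since $2^{1-k}\le w/4$ and $w2^{-M}/6\ge2^{-k-M}$, Lemma 4.2.1 applies to the linear continuation, with $n+M$ evaluations and

$$A=k-l+M+1\le(E+3)(k-l+m(k)).$$

It yields a function in $F(s,k,l)$ for which

$$N(f)>k+m(k)+\log_p\frac{t-l}{k-l+m(k)}+E-4-\log_p(E+3)-C_1.$$

This contradicts (4.3.1).

Hence (A) holds. In particular $M\ge1$, so

$$\epsilon=2^{-M}/12\ge V2^{-m(k)-E}/24.$$

The new position has $V'>V(1+\epsilon i)$, and its index $k'$ satisfies $k\le k'\le k+i$. Since $\epsilon i\le1$,

$$\frac1V-\frac1{V'}\ge\frac{\epsilon i}{2V}\ge\frac{2^{-E}}{48}\,i\,2^{-m(k)}. \tag{4.3.2}$$

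As $m$ is nondecreasing, $i2^{-m(k)}$ is at least the sum of $2^{-m(j)}$ over $k\le j<\min(k',k^*+1)$.

Repeat this construction as long as $k\le k^*$. Each repetition decreases the positive number $1/V$ by at least $2^{-E-m(k^*)}/48$, so the index eventually exceeds $k^*$. Adding the inequalities (4.3.2) gives

$$\sum_{j=3}^{k^*}2^{-m(j)}\le48\cdot2^E.$$

The terms with $j<3$ contribute at most $\frac32$. Thus $C_2=48\cdot2^E+2$ suffices. □

**4.3.2 THEOREM.** *Let $s>1$, let $0\le l(k)\le k$ be integers, and let $m$ be a nondecreasing sequence with $1\le m(k)=O(k-l(k)+1)$. The following statements are equivalent.*

(a) $\sum_k2^{-m(k)}<\infty$.

(b) *There is a constant $C$ such that, for every $t$, some method satisfies*

$$N(f)\le k+m(k)+\log_p\frac{t-l(k)}{k-l(k)+1}+C$$

*for all $k\le t-1$ and all $f\in F(s,k,l(k))$.*

(c) *For every $\gamma\in(0,1]$, statement* (b) *holds for a method whose bracket after $n$ evaluations has length at most $(1+\gamma)2^{-n}$ on all continuous data. Here $C$ may depend on $\gamma$.*

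PROOF. Assume (a). List the triples $(s,k,l(k))$, with prices $m(k)$ plus a constant large enough for (3.1.1). Theorems 3.3.1 and 3.3.2 give (c). Clearly (c) implies (b).

Assume (b), and let $m(k)\le L(k-l(k)+1)$. Choose $C'\ge0$ with $C'\ge C+\log_p(1+L+C')$. Then the bound in (b) implies (4.3.1) with $m(k)+C'$ in place of $m(k)$. For any $k^*$, take $t$ large and apply Theorem 4.3.1. The partial sums of $\sum2^{-m(k)}$ are then at most $2^{C'}C_2$, which proves (a). □

### 4.4 Discussion

**4.4.1** If $k$ is known, a list consisting of one triple gives

$$N(f)\le k+\log_p\frac{t-l}{k-l+1}+O(1)$$

for fixed $\gamma$. For $k\ge3$ and $t\ge k+1$, this is optimal up to the constant. Indeed, answer each evaluation so as to retain at least half of the gap, until its length first falls below $2^{4-k}$. This takes more than $k-4$ evaluations. Then apply Lemma 4.2.1 to the linear continuation, with $A=k-l+1$. So $m(k)$ is precisely the cost of not knowing $k$.

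**4.4.2** For $l=0$, Theorem 4.3.2 shows that, with $\theta\ge0$, the bound

$$k+\log_2(k+2)+\theta\log_2\log_2(k+2)+\log_p\frac t{k+1}+O(1)$$

is attainable for all $k$ simultaneously if and only if $\theta>1$.

**4.4.3** For any choice of $l(k)$, apply Theorem 4.3.1 with $m(k)=\log_2(k+2)$ plus a constant, absorbing $C$ as in the preceding proof. It follows that, whatever the constant $C$, the bound

$$k+\log_2(k+2)+\log_p\frac{t-l(k)}{k-l(k)+\log_2(k+2)}+C$$

cannot hold for all $k$ and all $t\ge k+1$. For fixed $s$ and $\gamma$, this expression differs from (3.3.6) by $O(\log\log k)$. When $l(k)=k$ we have not closed this gap.

## 5. COMPARISON

Table I collects the guarantees. The orders are rounded lower bounds for simple zeros, except for ITP, where the best value stated in [10] is given. The entries for algorithm W refer to the single list of Corollary 3.3.3.

**Table I**

| Algorithm | Evaluations in the worst case | Order, $C^4$ | Order, $C^5$ | Order, $C^\infty$ |
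|---|---|---|---|---|
| M [5] | $4t$ | 1.618 | 1.618 | 1.618 |
| R [5] | $5t$ | not stated | 1.839 | 1.839 |
| ITP [10] | as bisection, plus a chosen allowance | 1.618 | 1.618 | 1.618 |
| W | as bisection, plus at most 1 | 1.928 | 1.966 | 2 |

The orders 1.618 and 1.839 equal $p(2)$ and $p(3)$. Algorithm W therefore attains them already for $C^2$ and $C^3$ functions. If $t$ is not an integer and $\gamma$ is small enough, its worst case equals that of bisection.

## 6. CONCLUSIONS

Algorithm W replaces the factors 4 and 5 of Bus and Dekker by 1, raises the order at simple zeros, and gives a bound that includes the steps before superlinear convergence begins. On the classes $F(s,k,l)$, the cost of not knowing the radius $2^{-k}$ is about $\log_2k$ evaluations. Under the hypotheses of Theorem 4.3.2, it is described up to an additive constant by the condition $\sum2^{-m(k)}<\infty$. In that setting the bisection guarantee itself costs only a constant.

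These results concern the number of evaluations in exact arithmetic. We have not analyzed rounding errors or made numerical tests, and the work between evaluations grows with the number of active triples. At multiple zeros we claim only Theorem 3.3.1.
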